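# Budgeted Conformal Selection: Necessary and Sufficient Conditions for FDR Control, and Optimal Power Below the Conformal Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimized Conformal Selection (OptCS) of Bai and Jin controls the false discovery rate (FDR) after data-dependent score construction by giving every test unit an equal share of the error budget. We extend their main theorem to data-dependent budgets and drop its monotonicity condition. For binary responses we prove a converse: every FDR-controlling procedure that ignores the order of the calibration data is dominated by an instance of the extension. Under the exchangeability condition of their theorem, an explicit family of budgets suffices. We then construct an instance that attains the optimal limiting power among all valid procedures, in a screening model with a small nominal level and a large test set. In this model we also bound the power of OptCS under every possible score construction, together with its recent e-value refinements. To match the new procedure, these methods need $e\approx2.72$ times as many labels without noise, and an unboundedly larger number with noise as the target power tends to one.

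**Keywords:** Conformal inference, FDR control, conditional calibration, universality, label complexity.

## 1 Introduction

Conformal selection (Jin and Candès, 2023) uses a prediction model to shortlist unlabeled instances whose responses are likely to be large. We observe calibration data $\{(X_i,Y_i)\}_{i=1}^n$ and test features $\{X_{n+j}\}_{j=1}^m$. Given thresholds $c_{n+j}$, we seek a set $\mathcal S\subseteq[m]$ with

$$
\mathrm{FDR}:=\mathbb E\left[\frac{\sum_{j=1}^m\mathbf 1\{j\in\mathcal S,\ Y_{n+j}\le c_{n+j}\}}{1\vee|\mathcal S|}\right]\le q. \tag{1}
$$

Bai and Jin (2024) showed that (1) can be maintained when the scores are trained or selected on the calibration and test data. Their proof bounds the conditional contribution of each test unit by $q/m$. Later work has enlarged the class of scores (Huo et al., 2025) and found the best way to turn such per-unit bounds into a selection set (Bai and Ramdas, 2026).

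Equal budgets have a cost that no score can remove. If a fraction $\rho$ of the instances is of interest, such a procedure selects anything with probability at most about $q+qn\rho$, even with a perfect classifier. We call this the *conformal floor*. It matters in tasks such as compound screening, where hits are rare, labels are expensive and unlabeled candidates are plentiful.

**Our contributions.** We propose Budgeted Conformal Selection (BCS), in which budgets are constructed from the data along with the scores.

- **A general framework and its converse.** Theorem 1 contains the OptCS theorem, under weaker conditions. Theorem 2 shows that, for binary responses, its conditions are also necessary up to domination.
- **Explicit budgets.** Theorem 3 gives a complete family of budgets under the exchangeability condition of the OptCS theorem. Proposition 4 gives further budgets under joint exchangeability. Both kinds can be combined with any OptCS score construction.
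- **Optimal power.** In a screening model, Theorem 5 determines the best limiting power of any valid procedure and shows that an instance of BCS attains it. Equal-budget procedures fall strictly short, except in the noiseless case above the floor. Corollary 6 converts the gap into label savings.

| $a=\lim qn\rho$ | $\mu/a=0$ | $\mu/a=1/2$ | $\mu/a=1$ |
|---|---|---|---|
| 0.368 | **1.00** / 0.37 | **0.83** / 0.34 | **0.69** / 0.31 |
| 0.840 | **1.00** / 0.84 | **0.93** / 0.69 | **0.79** / 0.57 |
| 1.371 | **1.00** / 1.00 | **0.97** / 0.81 | **0.84** / 0.65 |

*Table 1. Limiting power of BCS (bold) and the upper bound for all equal-budget procedures, evaluated from Theorem 5. Here $\mu/a$ is the null fraction of the target region divided by $q$.*

**When to use which?** Equal budgets remain a natural choice when $qn\rho$ is large and the selection threshold has to adapt to the calibration nulls. The instance in Section 4.2 is meant for problems with scarce labels in which a learner can propose a good region. It does not contain the OptCS set for every continuous score, and its optimality is an asymptotic statement about the model of Section 4.3.

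## 2 Preliminaries

### 2.1 Recap: Optimized conformal selection

Write $Z_i=(X_i,Y_i)$ and regard the threshold $c_i$ as a coordinate of $X_i$. A record is *null* if $Y_i\le c_i$. Any preparatory training data are conditioned on throughout. We use two exchangeability conditions.

- **(E1)** For each $j$, $(Z_1,\dots,Z_n,Z_{n+j})$ is exchangeable given $(X_{n+\ell})_{\ell\ne j}$.
- **(E2)** $(Z_1,\dots,Z_{n+m})$ is exchangeable.

Condition (E1) is the hypothesis of the main theorem of Bai and Jin (2024). It is implied by (E2), which is part of their standing Assumption 1.

For each $j$, OptCS imputes $c_{n+j}$ as the test label. It computes scores $V_1^{(j)},\dots,V_n^{(j)},\hat V_{n+j}^{(j)}$ and an auxiliary size $\hat R_j>0$, subject to two requirements.

- **Symmetry.** Permuting the calibration records and the $j$-th test record permutes their scores and leaves the size unchanged.
- **Monotonicity.** Replacing $c_{n+j}$ by a smaller label does not raise the test score, and changes neither the other scores nor the size.

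The p-values and the selection set are

$$
p_j=\frac{1+\sum_{i\le n}\mathbf 1\{V_i^{(j)}\le\hat V^{(j)}_{n+j}\}}{n+1},\qquad
\mathcal S_{\rm OptCS}=\{j:\ p_j\le q\hat R_j/m,\ \xi_j\hat R_j\le r^*\}.
$$

Here $r^*$ is the largest integer for which the displayed set has at least $r^*$ elements, so that $r^*=|\mathcal S_{\rm OptCS}|$. The $\xi_j$ are independent uniforms, one shared uniform, or all equal to one. These choices are called heterogeneous, homogeneous and deterministic pruning. The OptCS theorem states that (E1), symmetry and monotonicity imply (1).

**Notations.** Let $D$ denote the observed data, $N=n+m$, and $[x]_0^1=\min\{1,\max\{0,x\}\}$. The numbers of calibration and test nulls are $n_0$ and $m_0$. *Binary responses* means $Y\in\{0,1\}$ and $c=0$. All spaces are standard Borel and all maps are assumed measurable. The *share* of unit $j$ in a randomized selection set is

$$
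\sigma_j(D)=\mathbb E\big[\mathbf 1\{j\in\mathcal S\}/(1\vee|\mathcal S|)\mid D\big].
$$

Thus $\mathrm{FDR}=\sum_j\mathbb E[\sigma_j\mathbf 1\{j\text{ null}\}]$ and $\sum_j\sigma_j=\mathbb P(\mathcal S\neq\emptyset\mid D)$.

Let $I_j=\{1,\dots,n,n+j\}$. The *bag* of unit $j$ is the multiset of labeled records indexed by $I_j$. Its *view* is the bag together with the list of the other test features. Given a view and $i\in I_j$, let $D^{(i)}$ be the dataset in which record $i$ occupies test position $j$ with its label hidden, and the other $n$ records are the calibration data. We use $D^{(i)}$ only in functions that ignore the calibration order.

### 2.2 Challenges in going beyond equal budgets

Put $\kappa_0=q(n+1)/m$. The following class describes what the existing methods have in common.

**Definition 1 (Equal budgets).** For binary responses, a procedure has *equal budgets* if there are statistics $W_j\ge0$, ignoring the calibration order, such that

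$$
\mathbb P(\mathcal S\ne\emptyset\mid D)\le\sum_{j}W_j(D),
\qquad
\sum_{i\in I_j:\,Y_i=0}W_j(D^{(i)})\le\kappa_0\quad\text{for every }j\text{ and every view}. \tag{2}
$$

The second inequality says that $mW_j/q$ is a conformal e-value given the view. Every instance of OptCS satisfies (2); see Appendix A.1. After a random shuffle of the calibration data, so does any method that bounds each conditional contribution by $q/m$. Examples are those of Huo et al. (2025) and Lee et al. (2025), and the boosting of conformal e-values by Lee and Ren (2024).

The first inequality is deliberately weak. It holds for e-BH and closed e-BH applied to conformal e-values, and for their randomized improvements by Bai and Ramdas (2026), because it is their constraint for the null set $[m]$. It is also preserved by refinements that only enlarge nonempty selections, such as Anchored-BH (Ramdas, 2026). Hence neither better scores nor these refinements can beat a power bound derived from (2).

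### 2.3 Related work

**Conditional calibration and randomization.** OptCS builds on Fithian and Lei (2022). Data-dependent budgets were used for knockoffs by Luo et al. (2022). Our final selection step is not new: it has the same selection probabilities as the RU-eBH rule of Bai and Ramdas (2026); see also Bose and Bartroff (2026). Taking an infimum over the unknown label follows full conformal prediction and Bai and Jin (2026).

**Universality.** Compound e-values (Ignatiadis et al., 2024) and e-closure (Xu et al., 2025) represent every FDR-controlling procedure through a certificate built from the procedure itself. Theorem 2 is a statement of this kind within the OptCS framework. Theorem 3 goes further, replacing the expectation condition by explicit identities on datasets. For one test point, leave-one-out characterizations are known (Tibshirani et al., 2026; Bai and Ramdas, 2026, Lemma 3.1). Sun and Wang (2026) give complete classes for procedures whose inputs are arbitrary e-values.

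**The floor and the constant $e$.** Hennhöfer and Preisach (2026) study the limits that the conformal p-value grid imposes on the Benjamini–Hochberg procedure. The constants in our power formula are the average outgoing quality factors of Dodge and Romig (1941). Vovk (2025) found the corresponding gain over split conformal p-values for one test point under i.i.d. sampling. We combine this idea with the null-symmetric training of Marandon et al. (2024) and Bai and Jin (2024). To our knowledge, the resulting FDR guarantee for learned regions, its optimality among all selection procedures, and the separation from the whole class (2) are new.

## 3 Budgeted Conformal Selection

### 3.1 General procedure

**Step 1: Scores, sizes and budgets.** A *design* specifies, for each $j$, three functions of $(Z_i)_{i\in I_j}$ and $(X_{n+\ell})_{\ell\ne j}$:

$$
\text{scores }(V_i^{(j)})_{i\in I_j},\qquad\text{a size }R_j>0,\qquad\text{a budget }\kappa_j\ge0.
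$$

Permuting the records in $I_j$ must permute the scores and leave $R_j$ and $\kappa_j$ unchanged. No monotonicity is required.

**Step 2: Weights.** For a null record $i\in I_j$, let $B_i$ be the number of null records in $I_j$ with a strictly smaller score. Let $T_i$ be the number with the same score, including $i$. Set

$$
w_i^{(j)}=\frac1{R_j}\left[\frac{\kappa_jR_j-B_i}{T_i}\right]_0^1, \tag{3}
$$

and set $w_i^{(j)}=0$ for non-null records. A design may depend on an independent seed, in which case we average (3) over the seed. The weight of test unit $j$ is

$$
W_j=\inf_{y\le c_{n+j}}\ w_{n+j}^{(j)}\big|_{Y_{n+j}=y}.
$$

For binary responses this is a single evaluation, at $y=0$.

**Step 3: Multiple testing.** Draw an independent $\xi\sim\mathrm{Unif}(0,1)$ and output

$$
\mathcal S=\{j:\xi\le\pi_j\},\qquad \pi_j=\min\Big\{1,\ \sum_{\ell=1}^m\min(W_\ell,W_j)\Big\}. \tag{4}
$$

### 3.2 Theoretical guarantee

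We call the budgets *valid* for a law if, evaluated at the true labels, they obey

$$
\frac1{n+1}\sum_{j=1}^m\mathbb E[\kappa_j]\le q. \tag{5}
$$

All proofs are in Appendix A.

**Theorem 1 (FDR control).**

(a) Under (E1), every design satisfies $\mathrm{FDR}\le\sum_j\mathbb E[\kappa_j]/(n+1)$. In particular, valid budgets imply (1).

(b) Take the scores and sizes of any OptCS procedure, and $\kappa_j\equiv\kappa_0$. Given the data, BCS selects each unit with at least the probability that OptCS does, under each of the three pruning rules.

The argument for (a) is short. The weights in a bag sum to at most $\kappa_j$, so exchangeability gives the test record an expected weight of at most $\mathbb E[\kappa_j]/(n+1)$. Step 3 then ensures $\sigma_j\le W_j$.

The next result shows that the framework leaves nothing out. We say that one procedure *dominates* another if it selects each unit with at least the same probability on every dataset.

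**Theorem 2 (Converse).** Let the responses be binary, and let $\mathcal P$ be any class of laws satisfying (E1). Suppose a procedure ignores the calibration order and satisfies (1) on $\mathcal P$. Then it is dominated by a BCS procedure whose budgets are valid on $\mathcal P$.

Any procedure can be made to ignore the calibration order by a random shuffle. Under (E1) this changes neither its FDR nor its expected number of true discoveries.

## 4 Instantiations of BCS

It remains to construct budgets for which (5) holds without knowledge of the law. In this section the responses are binary. General responses can be replaced by $\mathbf 1\{Y>c\}$.

### 4.1 BCS-Transfer: A complete family of budgets under (E1)

An *allocation* is a collection of bounded functions $b_1,\dots,b_m$ of the observed data, ignoring the calibration order, such that

$$
\sum_{j=1}^m b_j(D)=q\quad\text{for every }D,
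\qquad
\kappa_j:=\sum_{i\in I_j}b_j(D^{(i)})\ge0\quad\text{for every view}. \tag{6}
$$

BCS-Transfer uses these $\kappa_j$ as budgets. The $b_j$ may be negative. They may also be fitted to the calibration labels and test features, with no symmetry between the two samples.

The choice $b_j\equiv q/m$ gives $\kappa_0$. As another example, spread $q$ evenly over the test units in a fixed stratum. If the stratum holds $n'$ calibration units and $m'\ge2$ test units, each of these test units receives the budget $q(n'+1)/m'$.

**Theorem 3 (Complete family).** The budgets (6) are valid for every law satisfying (E1). Conversely, suppose a procedure ignores the calibration order and satisfies (1) for every such law. Then it is dominated by an instance of BCS-Transfer.

The converse is proved by linear programming duality. It is an existence statement, and we do not claim that the allocation can be found efficiently.

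### 4.2 BCS-Audit: Budgets from a learned region

Under (E2), the number of calibration nulls in a suitably learned region is hypergeometric. It typically cannot be concentrated on one value, which lets us move budget toward small counts.

Given the view of unit $j$, label the other test features $0$ and pool them with the bag. Apply any symmetric learner to these $N$ records. It returns a region $\hat A$ and a table $g:\{0,1,\dots\}\to[0,\infty)$. When $Y_{n+j}$ is imputed as $0$, the pooled sample is the same for all $j$, so one fit suffices. Define

$$
K_j=\#\{i\in I_j:Y_i=0,\ X_i\in\hat A\},\qquad\kappa_j=g(K_j),
$$

with $\kappa_j=0$ if the bag has no null record.

Let $L$ be the number of pooled records in $\hat A$ labeled $0$. Fix $\delta\in[0,q)$. Following Berger and Boos (1994), we bound the unknown $m_0$ by

$$
\bar m=\min\{m,\ mn_0/n+N\varepsilon\},\qquad\varepsilon=\sqrt{\log(1/\delta)/(2n)},
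$$

with $\bar m=m$ if $\delta=0$. The pooled sample determines $L$, $n_0$ and $\bar m$.

Consider $n_0+k$ items of which $t$ are marked. Let $H_{k,t}$ and $H^+_{k,t}$ be the numbers of marked items in samples of sizes $n_0$ and $n_0+1$, drawn without replacement. Throughout, $1\le k\le m$ and $0\le t\le\min(L,n_0+k)$.

**Proposition 4.** Suppose (E2) holds and the learner always returns a table with

$$
\frac{k}{n_0+1}\,\mathbb E\,g(H^+_{k,t})\le q-\delta+\mathbf 1\{k>\bar m\}\qquad\text{for all }k,t. \tag{7}
$$

Then the budgets are valid. Hence BCS satisfies (1) with these budgets and any scores and sizes allowed in Step 1.

The constant table $g\equiv(q-\delta)(n_0+1)/\max(\bar m,qm)$ obeys (7), so the learner can always fall back on a budget common to all units. For higher power near the floor, put

$$
\psi_\tau(u)=[\tau-u]_0^1,\qquad g_\tau(u)=\frac{u\,\psi_\tau(u-1)}{L-u+1}\,\mathbf 1\{1\le u\le L\}.
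$$

Appendix A.4 shows that, for $g=g_\tau$, the left side of (7) equals

$$
\Phi_\tau(k,t)=\mathbb E\left[\psi_\tau(H_{k,t})\,\frac{t-H_{k,t}}{L-H_{k,t}}\right]\le1, \tag{8}
$$

where $0/0=0$. BCS-Audit uses this table, the scores $\mathbf 1\{X_i\notin\hat A\}$ and the sizes $R_j=L-K_j+1$. It reduces to the following algorithm.

> **Algorithm 1 (BCS-Audit).**
> 1. Impute all test labels as $0$ and learn $\hat A$ from the pooled sample.
> 2. Find the largest $\hat\tau\in[0,n_0+1]$ with $\Phi_{\hat\tau}(k,t)\le q-\delta$ for all $k\le\bar m$ and all $t$.
> 3. Count the number $\hat U$ of calibration nulls in $\hat A$.
> 4. With probability $\psi_{\hat\tau}(\hat U)$, select all test units in $\hat A$. Otherwise select none.

For example, let $n=1000$, $n_0=m=990$, $q=0.05$ and $\delta=0$. Suppose $\hat A$ contains ten test units and no calibration null. Then $\Phi_1(k,t)\le t2^{-t}/10\le0.05$, so all ten units are selected with certainty. OptCS with deterministic pruning cannot return a nonempty set of fewer than $1/\kappa_0>19$ units, whatever its scores.

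### 4.3 Optimal power

Define the power as $\mathbb E[|\mathcal S\cap\mathcal H_1|/(1\vee|\mathcal H_1|)]$, where $\mathcal H_1$ is the set of non-null test units.

In the *screening model* the data are i.i.d., and a region $A$ has probability $\rho\le1/2$. Outside $A$ the response is $0$. Inside $A$ it is $0$ with probability $\gamma$, independently of the features. We consider sequences of such problems with

$$
q\to0,\qquad qn\rho\to a\in(0,\infty),\qquad n\rho\gamma\to\mu\in[0,a]. \tag{9}
$$

The condition $\mu\le a$ says that selecting $A$ asymptotically meets the FDR target. We assume that the learner approximates $A$ from inside:

$$
\mathbb P(\hat A\subseteq A)\to1,\qquad\#\{j:X_{n+j}\in A\setminus\hat A\}=o_P(m\rho). \tag{10}
$$

**Remark 1 (Unknown scores and cutoffs).** Suppose $A=\{x:f_l(x)\ge\theta_l\text{ for all }l\le d\}$ for $d$ candidate scores and unknown cutoffs $\theta_l\ge-\infty$. This includes the case in which one unknown candidate defines $A$. Let $\hat A$ use the minimum of each $f_l$ over the $n-n_0$ calibration positives as its cutoff. Then $\hat A\subseteq A$. By exchangeability, a test point in $A$ is missed with conditional probability at most $d/(n-n_0+1)$. Thus (10) holds whenever $d=o(1/q)$.

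Write $\mathbb E_\lambda$ for expectation under $U\sim\mathrm{Poisson}(\lambda)$, and define

$$
C(\tau)=\max_{\lambda\ge0}\ \lambda\,\mathbb E_\lambda\psi_\tau(U).
$$

This function is continuous and increases strictly from $0$ to $\infty$. It satisfies $C(\tau)=\tau/e$ for $\tau\le1$, $C(2)\approx0.840$ and $C(3)\approx1.371$. With $\tau_a=C^{-1}(a)$, put

$$
\beta^*(a,\mu)=\mathbb E_\mu\psi_{\tau_a}(U),\qquad
\beta_{\rm eq}(a,\mu)=\mathbb E_\mu\min\Big\{1,\frac a{1+U}\Big\}.
$$

**Theorem 5 (Optimal power and separation).** Consider the screening model under (9).

(a) If $m/n\to\infty$ and (10) holds, the power of BCS-Audit with $\delta=q^2$ tends to $\beta^*(a,\mu)$.

(b) Every sequence of procedures satisfying (1) for all i.i.d. laws has $\limsup\mathrm{Power}\le\beta^*(a,\mu)$. This includes procedures designed with knowledge of the true law.

(c) For all $n,m,q$, every equal-budget procedure satisfies

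$$
\mathrm{Power}\le q+\mathbb E\min\Big\{1,\frac{q(n+1)\rho}{1+U}\Big\},\qquad U\sim\mathrm{Bin}(n,\rho\gamma). \tag{11}
$$

Hence $\limsup\mathrm{Power}\le\beta_{\rm eq}(a,\mu)$. Moreover, $\beta_{\rm eq}(a,\mu)<\beta^*(a,\mu)$ unless $\mu=0$ and $a\ge1$, in which case both equal one.

Since $a$ is proportional to $n$, the two curves can be compared in terms of labels.

**Corollary 6 (Label savings).**

(a) Without noise, $\beta^*(a,0)=\min(1,ea)$ and $\beta_{\rm eq}(a,0)=\min(1,a)$.

(b) When $\mu=a$ and $a\to\infty$,

$$
1-\beta^*(a,a)\le\frac{1+o(1)}{\sqrt{a\log a}},\qquad 1-\beta_{\rm eq}(a,a)=\frac{1+o(1)}{\sqrt{2\pi a}}.
$$

By (a), equal budgets need at least $e$ times as many labels to reach any given positive power. By (b), reaching power $1-\eta$ when $\mu=a$ takes them at least $(1-o(1))\log(1/\eta)/\pi$ times as many labels as $\eta\to0$.

A gain remains when the two samples have comparable sizes.

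**Proposition 7.** Assume (9) and (10) with $\gamma=0$ and $m/n\to r\in(0,\infty)$. Put

$$
\theta=\frac r{1+r},\qquad\Gamma(r)=\frac{r}{\max_{t\in\mathbb N}t\theta^t}.
$$

The power of BCS-Audit with $\delta=q^2$ tends to $\min\{1,\Gamma(r)a\}$. No sequence of procedures satisfying (1) for all laws obeying (E2) has a larger limit superior.

Here $1/\Gamma(r)=\max_t\mathbb P\{\mathrm{Bin}(t,1-\theta)=1\}$. Thus $\Gamma(r)>1$ for every $r$, $\Gamma(1)=2$, and $\Gamma(r)\to e$ as $r\to\infty$.

**Remark 2 (A fixed level).** The separation does not require $q\to0$. Take $q=0.1$, $\gamma=\delta=0$, $\hat A=A$ and $n\rho=3.7$, and let $n\to\infty$ and $m/n\to\infty$. Then

$$
\max_{k,t}\Phi_1(k,t)\le\frac1L\max_t\ t\Big(\frac m{m+n_0}\Big)^t\ \xrightarrow{P}\ \frac1{3.7e}<0.1.
$$

So BCS-Audit has power tending to one, while the bound (11) tends to $0.47$.

## Appendix A. Technical proofs

### A.1 Proof of Theorem 1

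The first lemma is a unit-by-unit form of the optimality of RU-eBH (Bai and Ramdas, 2026). We prove it for completeness.

**Lemma A.1.** Fix $W_1,\dots,W_m\ge0$. The set (4) has shares $\sigma_j\le W_j$. Any random set $\mathcal S'$ with shares $\sigma_\ell'\le W_\ell$ for all $\ell$ satisfies $\mathbb P(j\in\mathcal S')\le\pi_j$ for all $j$.

*Proof.* Let $M(w)=\#\{\ell:W_\ell\ge w\}$ and $F(w)=\sum_\ell\min(W_\ell,w)=\int_0^wM(s)\,ds$. The function $F$ is strictly increasing on $[0,\max_\ell W_\ell]$. If $\xi=F(w)$ for some $w$ in this interval, then $\mathcal S=\{\ell:W_\ell\ge w\}$. For larger $\xi$ the set is empty. Substituting $d\xi=M(w)\,dw$ gives

$$
\sigma_j=\int_0^{W_j}\mathbf 1\{F(w)\le1\}\,dw\le W_j.
$$

The second claim follows from

$$
\mathbb P(j\in\mathcal S')=\sum_\ell\mathbb E\frac{\mathbf 1\{\ell\in\mathcal S',\ j\in\mathcal S'\}}{1\vee|\mathcal S'|}\le\sum_\ell\min(\sigma'_\ell,\sigma'_j).\qquad\square
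$$

*Proof of (a).* Consider a group of tied null records with counts $B$ and $T$. By (3), its total weight is $1/R_j$ times the length of $[B,B+T]\cap[0,\kappa_jR_j]$. The intervals of different groups do not overlap, so

$$
\sum_{i\in I_j}w_i^{(j)}\le\kappa_j. \tag{12}
$$

Evaluate the weights at the true labels. They are equivariant, so (E1) gives them a common expectation. Also $W_j\mathbf 1\{j\text{ null}\}\le w_{n+j}^{(j)}$. By Lemma A.1,

$$
\mathrm{FDR}\le\sum_j\mathbb E\,w^{(j)}_{n+j}=\frac1{n+1}\sum_j\mathbb E\sum_{i\in I_j}w_i^{(j)}\le\frac1{n+1}\sum_j\mathbb E[\kappa_j].
$$

For a seeded design, these expectations include the seed.

*Proof of (b).* Suppose $p_j\le q\hat R_j/m$, and fix $y\le c_{n+j}$. Monotonicity gives $R_j=\hat R_j$ and

$$
B_{n+j}+T_{n+j}\le(n+1)p_j\le\kappa_0\hat R_j.
$$

The test weight in (3) is then $1/\hat R_j$. Hence $W_j\ge\mathbf 1\{p_j\le q\hat R_j/m\}/\hat R_j$.

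We now recall why each pruning rule gives such a unit a share of at most $1/\hat R_j$. Selection implies $\xi_j\hat R_j\le|\mathcal S_{\rm OptCS}|$, which settles deterministic pruning.

Under heterogeneous pruning, the size on the event that $j$ is selected equals the size $r_j$ obtained by setting $\xi_j=0$. Since $r_j$ is independent of $\xi_j$, the share is at most $\mathbb E[\mathbf 1\{\xi_j\le r_j/\hat R_j\}/r_j]\le1/\hat R_j$.

Under homogeneous pruning, the set shrinks as $\xi$ grows. So $j$ is selected on an interval with endpoints $0$ and $u$, and the size is at least $u\hat R_j$ in its interior. The share is again at most $1/\hat R_j$.

The shares of OptCS are therefore at most $W_j$, also after averaging over any training seed. Lemma A.1 proves (b). $\square$

For binary responses, equivariance gives $W_j(D^{(i)})=w_i^{(j)}$ for null $i$. Together with (12) and the share bound, this shows that OptCS satisfies (2).

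### A.2 Proof of Theorem 2

Let $\sigma'_j$ be the shares of the given procedure $\mathcal S'$. Define its *load* on a view of unit $j$ by

$$
h_j=\sum_{i\in I_j:\,Y_i=0}\sigma_j'(D^{(i)}).
$$

Under (E1), the $n+1$ variables $\mathbf 1\{Y_i=0\}\sigma'_j(D^{(i)})$ have a common expectation. Hence

$$
\mathrm{FDR}(\mathcal S')=\frac1{n+1}\sum_j\mathbb E[h_j]. \tag{13}
$$

**Lemma A.2.** If budgets satisfy $\kappa_j\ge h_j$ on every view, then some design with these budgets dominates $\mathcal S'$.

*Proof.* Put $\alpha_i=\sigma'_j(D^{(i)})$ and $V_i^{(j)}=-\alpha_i$. These scores are equivariant. Order the values at the $s$ null records as $\alpha_{(1)}\ge\dots\ge\alpha_{(s)}$, and put $\alpha_{(s+1)}=0$. If $\kappa_j=0$, these values all vanish and we take $R_j=1$. Otherwise set

$$
\lambda_k=\frac{k(\alpha_{(k)}-\alpha_{(k+1)})}{\kappa_j},\qquad\text{so that}\qquad\sum_{k=1}^s\lambda_k=\frac{h_j}{\kappa_j}\le1.
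$$

Using a uniform seed, let $R_j=k/\kappa_j$ with probability $\lambda_k$, and $R_j=1$ with the remaining probability. For each seed this depends only on the view.

If $\lambda_k>0$, no tie crosses position $k$. So when $R_j=k/\kappa_j$, formula (3) gives each of the first $k$ null records the weight $\kappa_j/k$. The averaged weight of the record in position $l$ is therefore at least

$$
\sum_{k\ge l}\lambda_k\kappa_j/k=\alpha_{(l)}.
$$

Applying this to the view with $Y_{n+j}$ imputed as $0$ gives $W_j\ge\sigma_j'(D)$. Lemma A.1 completes the proof. $\square$

For Theorem 2, take $\kappa_j=h_j$. These budgets are valid on $\mathcal P$ by (13). $\square$

### A.3 Proof of Theorem 3

Under (E1), $\mathbb E\,b_j(D^{(i)})=\mathbb E\,b_j(D)$ for each $i\in I_j$. So (6) gives (5) with equality.

For the converse, fix a multiset of $N$ features. Let $\Omega$ be the finite set of observed datasets with these features, the calibration records being unordered. Let $\mathcal B_j$ be the finite set of corresponding views of unit $j$. For $v\in\mathcal B_j$, let $Q_v$ be the law of $D^{(i)}$ when $i$ is uniform on $I_j$.

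Consider the linear program

$$
\text{maximize}\quad\sum_j\sum_{v\in\mathcal B_j}\nu_j(v)\frac{h_j(v)}{n+1}-q\sum_{D\in\Omega}p(D)
$$

over $\nu_j\ge0$ and $p\in\mathbb R^\Omega$, subject to

$$
\sum_{v\in\mathcal B_j}\nu_j(v)Q_v(D)=p(D)\qquad\text{for all }j\text{ and }D. \tag{14}
$$

We claim that its value is zero. The origin is feasible. At any other feasible point, $p$ and all the $\nu_j$ are nonnegative with the same positive total mass, so we may rescale them to probability vectors.

For each $j$, draw a view from $\nu_j$ and place a uniformly chosen record of its bag in test position $j$. This defines a law $P_j$ for $(D,Y_{n+j})$, whose first marginal is $p$ by (14). Now construct one joint law as follows.

1. Draw $D$ from $p$.
2. Given $D$, draw the test labels independently from the conditional laws $P_j(\cdot\mid D)$.
3. Put the calibration records in a uniformly random order.

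For each $j$, the pair $(D,Y_{n+j})$ has law $P_j$. So the view of unit $j$ has law $\nu_j$, and given the view its bag is uniformly ordered. The joint law therefore satisfies (E1). By (13), the objective equals $\mathrm{FDR}(\mathcal S')-q\le0$, which proves the claim.

By linear programming duality, there are multipliers $b_j(D)$ for (14) such that

$$
\sum_jb_j(D)=q\quad\text{for all }D,\qquad
\sum_DQ_v(D)\,b_j(D)\ge\frac{h_j(v)}{n+1}\quad\text{for all }j\text{ and }v\in\mathcal B_j. \tag{15}
$$

These relations say that (6) holds with $\kappa_j\ge h_j\ge0$.

It remains to choose the multipliers boundedly and measurably as the features vary. Identify the feature space with a Borel subset of $\mathbb R$ and sort the features. The coefficient matrix in (15) depends only on their pattern of ties, so finitely many matrices occur. Choose the solution of least Euclidean norm. It is the least-norm solution of its active constraints, and hence one of finitely many linear functions of the bounded right-hand side. Taking the feasible candidate of least norm gives a bounded Borel function. Lemma A.2 completes the proof. $\square$

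### A.4 Proof of Proposition 4 and derivation of Algorithm 1

Suppose the bag of unit $j$ contains $s$ nulls. Given the view, unit $j$ is null with probability $s/(n+1)$, and on that event $s=n_0+1$. Since $\kappa_j=0$ when $s=0$,

$$
\frac{\mathbb E[\kappa_j]}{n+1}=\mathbb E\left[\frac{\mathbf 1\{Y_{n+j}=0\}\,g(K_j)}{n_0+1}\right]. \tag{16}
$$

On the right, $\hat A$ and $g$ are computed with all test labels imputed as $0$.

Let $\mathcal G$ be generated by all labels, the non-null records with their positions, and the multiset of null features. The pooled sample is $\mathcal G$-measurable. So are $\hat A$, $g$, $L$, $n_0$, $m_0$ and the number $t\le L$ of truly null records in $\hat A$.

By (E2), given $\mathcal G$ the null features are uniformly arranged among the null positions. Hence $K_j$ has the law of $H^+_{m_0,t}$ for every null $j$. Summing (16) and using (7), we obtain

$$
\frac1{n+1}\sum_j\mathbb E[\kappa_j]\le q-\delta+\mathbb P(m_0>\bar m).
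$$

The last event implies $n_0/n<(n_0+m_0)/N-\varepsilon$. Given $n_0+m_0$, Hoeffding's inequality for sampling without replacement bounds its probability by $e^{-2n\varepsilon^2}=\delta$. If $\delta=0$, the event is empty. $\square$

*Identity (8).* Draw $n_0+1$ items in order, and write $H$ and $H^+$ for the marked counts among the first $n_0$ and among all of them. The last item is marked with probability $(t-H)/k$ given $H$, and with probability $H^+/(n_0+1)$ given $H^+$. Hence, for any function $f$,

$$
\mathbb E[(t-H)f(H)]=\frac k{n_0+1}\,\mathbb E[H^+f(H^+-1)].
$$

Taking $f(u)=\psi_\tau(u)/(L-u)$ for $0\le u<L$, and $f=0$ otherwise, gives (8). Since $\Phi_\tau\le1$, the table $g_{\hat\tau}$ satisfies (7).

*The output.* If $X_{n+j}\in\hat A$, then $K_j=\hat U+1$, $B_{n+j}=0$ and $T_{n+j}=K_j$. So $W_j=\psi_{\hat\tau}(\hat U)/(L-\hat U)$. Otherwise $B_{n+j}=K_j\ge\kappa_jR_j$, so $W_j=0$. Exactly $L-\hat U$ test units lie in $\hat A$, and (4) reduces to the last line of Algorithm 1.

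### A.5 Proof of Theorem 5

Let $U$ be the number of calibration nulls in $A$. It is $\mathrm{Bin}(n,\rho\gamma)$ and converges in law to $\mathrm{Poisson}(\mu)$. By (9), $n\rho\to\infty$ and $\gamma\to0$. For the upper bounds we use $\mathrm{Power}\le\mathbb P(\mathcal S\ne\emptyset)$.

*Proof of (b).* Write $\psi=\psi_{\tau_a}$, and let $\lambda$ attain the maximum defining $C(\tau_a)$. Then $\mathbb E_\lambda\psi=a/\lambda$, so $\lambda\ge a\ge\mu$.

Let $\mathbb P'$ be the law with $\gamma$ replaced by $\gamma'=\lambda/(n\rho)$, which eventually lies in $(0,1)$. Under $\mathbb P'$, each test unit is null with probability at least $\gamma'$ given $D$. Thus (1) implies

$$
\mathbb P'(\mathcal S\ne\emptyset)\le q/\gamma'\to a/\lambda.
$$

If $n_A$ calibration features lie in $A$, the likelihood ratio of $D$ under $\mathbb P$ relative to $\mathbb P'$ is

$$
\Lambda=\Big(\frac\gamma{\gamma'}\Big)^U\Big(\frac{1-\gamma}{1-\gamma'}\Big)^{n_A-U},
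$$

with $0^0=1$. Under $\mathbb P'$, the count $U$ converges in law to $\mathrm{Poisson}(\lambda)$, and $n_A/(n\rho)\to1$ in probability. So $\Lambda$ converges in law to $\ell(U)$ with $U\sim\mathrm{Poisson}(\lambda)$, where $\ell(u)=(\mu/\lambda)^ue^{\lambda-\mu}$.

For any $z\ge0$,

$$
\mathbb P(\mathcal S\ne\emptyset)\le z\,\mathbb P'(\mathcal S\ne\emptyset)+\mathbb E'(\Lambda-z)_+.
$$

The last term equals $1-\mathbb E'\min(\Lambda,z)$, which converges to $\mathbb E_\lambda(\ell-z)_+$.

Choose $z=\ell(\lfloor\tau_a\rfloor)$. The function $\ell$ is nonincreasing, while $\psi$ equals one below $\lfloor\tau_a\rfloor$ and zero above it. Hence $(\ell-z)_+=\psi\cdot(\ell-z)$, and

$$
\limsup\mathbb P(\mathcal S\ne\emptyset)\le\frac{za}\lambda+\mathbb E_\lambda(\ell-z)_+=\mathbb E_\lambda[\psi\ell]=\beta^*(a,\mu). \tag{17}
$$

*Proof of (c).* Let $W_A=\sum_jW_j\mathbf 1\{X_{n+j}\in A\}$. By (2) and exchangeability,

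$$
\mathbb E[W_j\mathbf 1\{Y_{n+j}=0\}\mid\text{view of }j]\le q/m. \tag{18}
$$

Units outside $A$ are null, so their total expected weight is at most $q$. Hence

$$
\mathbb P(\mathcal S\ne\emptyset)\le q+\mathbb E\min(1,W_A).
$$

Suppose $\gamma>0$, and let $U^+\sim\mathrm{Bin}(n+1,\rho\gamma)$ count the nulls in $A$ in the bag of unit $j$. This count is a function of the view. It equals $u+1$ when $U=u$ and unit $j$ is a null in $A$. By (18),

$$
\gamma\,\mathbb E[W_j\mathbf 1\{X_{n+j}\in A,\ U=u\}]\le\frac qm\,\mathbb P(U^+=u+1)=\frac qm\cdot\frac{(n+1)\rho\gamma}{u+1}\,\mathbb P(U=u).
$$

Summing over $j$ gives $\mathbb E[W_A\mid U]\le q(n+1)\rho/(1+U)$. If $\gamma=0$, the same bound holds because $U=0$ and (2) implies $W_j\le\kappa_0$. Jensen's inequality now gives (11), whose right side tends to $\beta_{\rm eq}(a,\mu)$.

For strictness, let $\phi(u)=\min\{1,a/(1+u)\}$, and take $\lambda,\ell,z$ from the proof of (b). Then $\mathbb E_\lambda\phi\le a(1-e^{-\lambda})/\lambda<a/\lambda$. If $\mu>0$, then $z>0$, and the equalities in (17) give

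$$
\beta_{\rm eq}(a,\mu)=\mathbb E_\lambda[\phi\ell]\le z\,\mathbb E_\lambda\phi+\mathbb E_\lambda(\ell-z)_+<\beta^*(a,\mu).
$$

If $\mu=0$, the two values are $\min(1,a)$ and $\min(1,\tau_a)=\min(1,ea)$.

*Proof of (a).* We first bound the hypergeometric expectations uniformly.

**Lemma A.3.** Fix $\tau>0$. If $n_0\to\infty$ and $x\to\infty$, then

$$
\max_{k\le xn_0}\ \max_{t\le n_0+k}\ t\,\mathbb E\psi_\tau(H_{k,t})\le(C(\tau)+o(1))\,x.
$$

*Proof.* Take maximizers $k,t$. Put $M=n_0+k$, $\lambda=n_0t/M$ and $H=H_{k,t}$. The quantity to be bounded is $(M/n_0)\,\lambda\,\mathbb E\psi_\tau(H)$, and $M/n_0\le1+x$.

By Hoeffding (1963, Theorem 4), a convex function of a sample sum has no larger expectation without replacement than with replacement. Hence

$$
\lambda\,\mathbb E\psi_\tau(H)\le\lambda e^\tau\,\mathbb Ee^{-H}\le\lambda e^{\tau-(1-1/e)\lambda}.
$$

This bound is uniformly finite, and it vanishes as $\lambda\to0$ or $\lambda\to\infty$. So the quantity is $o(x)$ along any subsequence on which $M/n_0$ is bounded, $\lambda\to0$, or $\lambda\to\infty$.

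It remains to treat subsequences with $M/n_0\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$. There $t\to\infty$. For each fixed $s$, the factorial moment $(t)_s(n_0)_s/(M)_s$ of $H$ tends to $\lambda_0^s$. Thus $H$ converges in law to $\mathrm{Poisson}(\lambda_0)$, and $\lambda\,\mathbb E\psi_\tau(H)\to\lambda_0\mathbb E_{\lambda_0}\psi_\tau\le C(\tau)$. $\square$

Since $\rho\le1/2$, we have $n_0\ge n/4$ with probability tending to one. Also $\varepsilon^2=\log(1/q)/n\to0$, because $n\ge n\rho\sim a/q$. With probability tending to one, therefore,

$$
\bar m\le xn_0,\qquad\text{where }x=\frac mn+\frac{4N\varepsilon}n=(1+o(1))\frac mn. \tag{19}
$$

By (10), $\hat U\le U$ with probability tending to one. Since $m\rho\to\infty$ and $U=O_P(1)$, we also have $L/(m\rho)\to1$ in probability.

Fix $\tau\in(0,\tau_a)$. As $\psi_\tau(u)=0$ for $u\ge\tau$, Lemma A.3 gives

$$
\max_{k\le\bar m,\ t}\Phi_\tau(k,t)\le\frac{(C(\tau)+o_P(1))\,x}{L-\tau}=\Big(\frac{C(\tau)}a+o_P(1)\Big)q.
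$$

Since $C(\tau)<a$ and $\delta=o(q)$, it follows that $\mathbb P(\hat\tau\ge\tau)\to1$.

By (10) and $\gamma\to0$, the region $\hat A$ contains a fraction $1-o_P(1)$ of the non-null test units. Thus $\liminf\mathrm{Power}\ge\mathbb E_\mu\psi_\tau(U)$. Letting $\tau\uparrow\tau_a$ gives the lower bound $\beta^*(a,\mu)$. Proposition 4 and part (b) give the matching upper bound. $\square$

### A.6 Proof of Corollary 6

Part (a) was computed in the proof of Theorem 5(c).

For (b), let $\mathbb P_\lambda$ denote the Poisson law with mean $\lambda$. Since $a\,\mathbb P_a(U=u)/(u+1)=\mathbb P_a(U=u+1)$, Stirling's formula gives

$$
1-\beta_{\rm eq}(a,a)=\sum_{u\ge\lfloor a\rfloor}\{\mathbb P_a(U=u)-\mathbb P_a(U=u+1)\}=\mathbb P_a(U=\lfloor a\rfloor)\sim\frac1{\sqrt{2\pi a}}.
$$

Next, let $k$ be the largest integer with $\mathbb P_a(U=k)\ge1/a$. Stirling's formula gives $k-a\sim\sqrt{a\log a}$. We show that, for large $a$, $\lambda\,\mathbb P_\lambda(U\le k)\le a$ for every $\lambda$.

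- For $\lambda\le a$ this is immediate.
- For $a\le\lambda\le k$, the derivative of $\mathbb P_\lambda(U>k)$ in $\lambda$ is $\mathbb P_\lambda(U=k)\ge\mathbb P_a(U=k)\ge1/a$. Hence $\mathbb P_\lambda(U>k)\ge(\lambda-a)/a\ge1-a/\lambda$.
- For $k\le\lambda\le3a/2$, we have $\mathbb P_\lambda(U\le k)\le\mathbb P_k(U\le k)\le2/3$ by the central limit theorem.
- For $\lambda>3a/2$, Chebyshev's inequality gives $\lambda\,\mathbb P_\lambda(U\le k)\le\lambda^2/(\lambda-k)^2\le16$ once $k\le9a/8$.

Thus $C(k+1)\le a$, so $\tau_a\ge k+1$. Bounding the Poisson tail by a geometric series,

$$
1-\beta^*(a,a)\le\mathbb P_a(U>k)\le\frac{\mathbb P_a(U=k+1)}{1-a/(k+2)}\le\frac{k+2}{a(k+2-a)}\sim\frac1{\sqrt{a\log a}}.\qquad\square
$$

### A.7 Proof of Proposition 7

*Attainment.* The bound (19) and the limit $L/(m\rho)\to1$ still hold. Now $x\to r$ and $qm\rho\to ra$. For $\tau\le1$ and $k\le xn_0$,

$$
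\Phi_\tau(k,t)=\frac{\tau t}L\,\mathbb P(H_{k,t}=0)\le\frac{\tau t}L\Big(\frac x{1+x}\Big)^t\le\Big(\frac\tau{\Gamma(r)a}+o_P(1)\Big)q,
$$

uniformly in $k$ and $t$. Hence $\mathbb P(\hat\tau\ge\tau)\to1$ for every $\tau<\min\{1,\Gamma(r)a\}$. By (10), $\hat U=0$ with probability tending to one, and $\hat A$ contains a fraction $1-o_P(1)$ of the non-null test units. The limit inferior of the power is therefore at least $\min\{1,\Gamma(r)a\}$.

*Upper bound.* Fix an integer $t$ maximizing $t\theta^t$. Draw data from the screening model, with $N_1$ positives in total and $m_1$ in the test set. Choose $t$ of the $N_1$ positives uniformly, or all of them if $N_1<t$, and change their labels to $0$. The modified law satisfies (E2).

Suppose $m_1\ge t$. Given the original data, all changed records are test units with probability $\binom{m_1}t/\binom{N_1}t$. On this event the observed data are unchanged, and each test unit is null with conditional probability at least $t/m_1$. FDR control under the modified law therefore implies

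$$
q\ge\mathbb E\left[\mathbf 1\{\mathcal S\ne\emptyset,\ m_1\ge t\}\ \frac t{m_1}\cdot\frac{\binom{m_1}t}{\binom{N_1}t}\right],
$$

where the expectation is under the original law. Multiply both sides by $m\rho$. The left side tends to $ra$, and the factor multiplying the indicator tends to $t\theta^t$ in probability. Hence

$$
\limsup\mathrm{Power}\le\limsup\mathbb P(\mathcal S\ne\emptyset)\le\frac{ra}{t\theta^t}=\Gamma(r)a.\qquad\square
$$
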